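# Anonymity Thresholds for Blind Randomized Generalization Over Uniformly Random Hidden Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized generalization hides the size of a web database by listing each tuple under several values of a mandatory search attribute. A complete crawl defeats it when tuples carry a key, and the absence of a key has been proposed as sufficient protection. We ask how many identical-looking tuples are really needed.

We consider databases of Poisson size about $N$ with independent uniform attributes, and *blind* schemes, which ignore the non-mandatory attributes as the existing schemes do. Suppose that the mandatory attribute has at least $\lceil\ln N\rceil^5$ values, and that the number of listings per tuple has its $q$-th moment bounded by a sufficiently large constant. Then $\Theta((\ln N)^{1+\min(q,2)})$ look-alikes per tuple are necessary and sufficient to hide a given constant factor of the size. In particular, constant precision requires $\Theta(\ln^2N)$. We also treat general utility costs, and show that under a convexity assumption the requirement jumps from at most $O(\ln^3N)$ to a power of $N$. As a consequence, we determine when the intensity of a compound Poisson sample with positive integer jumps can be estimated consistently under a moment bound.

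## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

A hidden database is accessed through a search form, and its owner may wish to answer searches without revealing aggregates. Jin, Zhang, Mone and Das [1] proposed randomized generalization for this purpose. Each tuple $t$ is returned for a random set $V(t)$ of values of a mandatory attribute, which includes its true value. We call $d_t=|V(t)|$ its *degree*.

**Example 1:** A car dealer lists each car under several ZIP codes and displays its VIN. A competitor queries every ZIP code and counts distinct VINs. Generalization only delays this attack.

**Example 2:** The dealer displays only model, year and color. Two matching listings may now be one car or two, and even a complete crawl may leave the inventory uncertain.

For databases like the second, Theorem 3.1 of [1] asserts protection against unlimited queries whenever the non-mandatory attributes do not form a key. But a table can fail to have a key because a tuple has one look-alike, or because every tuple has a million. This suggests our question:

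> *How many look-alikes must a tuple have before randomized generalization can hide COUNT from a complete crawl?*

Write $\lambda$ for this number. A natural guess is $\lambda\approx\ln N$. Below that level, some attribute combinations are empty, and their frequency reveals the size. We show that under any bound on a moment of the degree, the guess is wrong for blind schemes.

### 1.2 Highlights of Proposed Approach

The answer depends on what is promised to search users. In the model of §2, the thresholds for blind schemes are as follows.

| Utility requirement on the degree $d$ | Threshold for $\lambda$ |
|---|---|
| None | $\ln N$ |
| Bounded mean (constant precision) | $\ln^2N$ |
| Bounded mean of $d^q$ | $(\ln N)^{1+\min(q,2)}$ |
| Bounded mean of $\exp(d^a)$, $0<a<1/2$ | $\ln^3N$ |
| The same with $a\ge1/2$, or a hard cap | At least a power of $N$ |

The first four rows are tight up to constant factors, provided the utility bound is a sufficiently large constant and there are at least $\lceil\ln N\rceil^5$ mandatory values. The exponent in the last row is governed by a Prouhet–Tarry–Escott (P-T-E) problem.

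Our attack estimates a generating function on a short arc and continues its logarithm to the origin. In effect, it estimates the log-probability that an attribute combination is empty without seeing an empty one. Our defense uses an approximate P-T-E solution to conceal the size on such an arc, and adds noise that erases the rest of the circle.

### 1.3 Summary of Contributions

All results concern the uniform random model of §2.

- We show that the absence of a key does not protect either algorithm of [1], and give one attack, ARC-COUNT, against every blind scheme (§3).
- We give a scheme, RG-CRAWL, which matches the attack up to a constant factor for *light* utility costs, given a large enough budget and domain (§4).
- We prove that *steep* costs force polynomially many look-alikes (§5).
- We show that $M$ compound Poisson observations, with positive integer jumps of bounded $q$-th moment, determine a large intensity to vanishing relative error exactly when it is $o((\ln M)^{1+\min(q,2)})$ (§4.3).

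Related work appears in §6 and proofs in the appendices. The results are asymptotic, and we have not optimized constants or run experiments.

## 2. PRELIMINARIES

### 2.1 Model of Hidden Databases

We consider one generalizable value set with $u$ values. A tuple's *class* is the combination of its non-mandatory attributes, and there are $M$ classes. Each of the $n$ tuples has an independent uniform class and an independent uniform true value. This distribution is public.

A query for value $v$ returns the multiset of classes of the tuples with $v\in V(t)$. As in the worst-case analysis of [1], no answer overflows. The *crawl* is the table whose $(j,v)$ entry counts the class-$j$ tuples listed under $v$. It determines the answer to every query. Its row sums are

$$S_j=\sum_{t\text{ in class }j}d_t .$$

A scheme is *blind* if it chooses the sets $V(t)$ without reading the classes. It may use the size and the true values, and may correlate its choices arbitrarily. Both RG-SIMPLE and RG-SUPPRESS [1] are blind.

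### 2.2 Objective of Aggregate Suppression

Fix $\gamma>1$ and a public scale $N$. Put

$$\lambda=N/M,\qquad L=\lceil\ln N\rceil .$$

We assume $\lambda\ge1$ and take limits as $N\to\infty$.

**DEFINITION 1.** Let $n\sim\mathrm{Poi}(sN)$, where the secret $s\in[1,\gamma]$ is known to the scheme. The scheme *hides $\gamma$* if the total variation distance between the laws of the crawl for any two secrets is uniformly $o(1)$.

Since $n/N\to s$ in probability, this conceals COUNT over the whole segment. An owner who knows only $n$ can draw $s$ from its posterior under any fixed prior, which leaves the joint law unchanged.

### 2.3 Objective of Utility Preservation

A *cost* is a fixed nondecreasing function $\psi:[1,\infty)\to[1,\infty]$ with $\psi(1)=1$. A scheme has *budget* $B>1$ if $n^{-1}\sum_t\psi(d_t)\le B$ with probability $1-o(1)$.

Our running example is $\psi(d)=d$. A budget $B$ then means that at least a fraction $1/B$ of all listings are exact matches.

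We call $\psi$ *light* if

$$\sum_{d\ge1}d^{-3/2}\ln\psi(d)<\infty .$$

We call it *steep* if this sum diverges and $\ln\psi(e^x)$ is convex. A hard cap, where $\psi$ is $1$ up to some degree and infinite beyond it, is steep. Finally, define

$$\Lambda=L^3\min_{d\in\{1,\dots,L\}}\frac{\psi(d)}{d^2}. \tag{1}$$

Always $L\le\Lambda\le L^3$. For $\psi(d)=d^q$ with $q\ge0$, we have $\Lambda=L^{1+\min(q,2)}$.

## 3. ATTACKS WITHOUT A KEY

### 3.1 Problem of the Existing Designs

Listings of one tuple land in the same row, so the fluctuations of the row sums reveal the power sums $\sigma_i=N^{-1}\sum_td_t^i$. The first of these is observed exactly.

**LEMMA 3.1.** *Fix $h\ge2$ and condition on degrees for which $\sigma_{2h}=O(1)$. Under a blind scheme, each $\sigma_i$ with $2\le i\le h$ can be estimated from the row sums with error $O(\sqrt{\lambda^{i-1}/N})$ in probability.*

Appendix A gives the proof. RG-SIMPLE uses only the degrees $1$ and $\gamma$, so

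$$n/N=\big((\gamma+1)\sigma_1-\sigma_2\big)/\gamma .$$

Its size is therefore disclosed with relative error $O(M^{-1/2})$, however large the classes are. Theorem 3.1 of [1] thus fails when the attribute distribution is public. Its proof treats different query answers as independent, which they are not.

RG-SUPPRESS uses three degrees, so $\sigma_1,\sigma_2,\sigma_3$ determine $n$ in the same way. It fails whenever $\lambda=o(\sqrt N)$.

### 3.2 Algorithm ARC-COUNT

For a general scheme, no fixed number of power sums need determine $n$. Instead, let $r=1-L^{-2}$ and define

$$\widehat F(z)=\frac1M\sum_j(rz)^{S_j},\qquad a(z)=\frac1M\sum_t\big(1-(rz)^{d_t}\big).$$

The observable $\widehat F$ approximates $e^{-a}$, and we want $a(0)=n/M$. When $\lambda\gg L$, the value $e^{-a(0)}$ is too small to observe. Near $z=1$, however, the budget keeps $e^{-a}$ large.

Given $\varepsilon\in(0,1)$, put $\alpha=10\pi\ln(4/\varepsilon)$ and $I=[-\alpha/L,\alpha/L]$. Let $\hat a(\theta)=-\log\widehat F(e^{i\theta})$ on $I$, using the continuous branch that is real at $0$. ARC-COUNT returns

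$$\hat n=\frac M{2\pi}\,\mathrm{Re}\int_I\hat a(\theta)\,g(e^{i\theta})\,d\theta,\qquad g(z)=\exp\Big(\frac L{10\pi}\int_I\frac{z\,d\phi}{e^{i\phi}-z}\Big). \tag{2}$$

Values of $g$ on the circle are radial limits. If $\widehat F$ vanishes on the arc, the algorithm returns $0$.

### 3.3 Guarantees of ARC-COUNT

**THEOREM 3.2.** *Fix any cost $\psi$, and fix $B,\gamma,\varepsilon$. Suppose that*

$$\lambda\le\frac{\Lambda}{20\gamma\alpha^2B}.$$

*Under a blind scheme, condition on any size $n\in[N/2,2\gamma N]$ and any degrees of average cost at most $B$. Then $|\hat n-n|\le\varepsilon n$ with probability $1-o(1)$, uniformly. In particular, if $\varepsilon<(\gamma-1)/(\gamma+1)$, no blind scheme with budget $B$ hides $\gamma$.*

The proof is in Appendix B. The estimator needs no knowledge of the scheme, the cost or the budget.

## 4. RG-CRAWL

### 4.1 An Approximate P-T-E Solution of Bounded Cost

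To change the size invisibly, we need a signed measure $\beta$ on degrees that adds one tuple and nearly annihilates analytic functions. Its cost must remain bounded as $N$ grows. Below, $\beta^+$ and $\beta^-$ are its positive and negative parts on $d\ge1$.

**LEMMA 4.1.** *Fix a light cost $\psi$ and integers $m\ge8$ and $J\ge1$. Put $R=600mL^2/J$. For large $N$, there is a signed measure $\beta$ on the integers of $[0,R]$ with these properties.*

1. *$\beta(0)=-1$ and $\sum_{d\ge1}\beta(d)=1$.*
2. *$\sum_{d\ge1}|\beta(d)|\psi(d)\le C_\beta$, where $C_\beta$ does not depend on $N$.*
3. *Every Banach-space-valued function $f$ analytic near the disc $|x|\le R$ satisfies*
$$\Big\|\sum_d\beta(d)f(d)\Big\|\le e^{-10L}\sup_{|x|\le R}\|f(x)\|.$$
4. *If $J=1$, then $\beta^-$ has mass at most $8/m$. If also $\psi(d)=d$, one can take $C_\beta=29$.*

Appendix C constructs $\beta$ from alternating weights on the degrees $1+mj^2$.

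### 4.2 Algorithm RG-CRAWL

The scheme takes the measure $\beta$, a noise weight $\eta$ and a noise degree $b\le L$. Write $U_b$ for the uniform law on $\{1,\dots,b\}$ and $\delta_d$ for a unit mass at $d$. For secret $s$, put

$$\nu_s=(\gamma-s)\beta^-+(s-1)\beta^++\frac{\eta}{\psi(b)}U_b+\rho\,\delta_1, \tag{3}$$

where $\rho$ is chosen so that $\nu_1$ has mass $1$. Our parameters will give $\rho\ge0$, and $\nu_s$ then has mass $s$.

Each tuple independently draws a degree $d$ from $\nu_s/s$. It is listed under its true value and a uniform set of $d-1$ other values.

In the running example $b=L$. About one tuple in $\ln N$ receives about $\ln N$ listings, which supplies the noise at constant average cost.

### 4.3 Privacy Guarantees of RG-CRAWL

**THEOREM 4.2.** *Assume $u\ge L^5$.*

*(a) For every light $\psi$ and every $\gamma>1$, there are constants $B,C$ such that RG-CRAWL has budget $B$ and hides $\gamma$ whenever $\lambda\ge C\Lambda$. For $\psi(d)=d$, one can take $B=30\gamma$.*

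*(b) Let $\psi(d)=d^q$ with $q>0$. For every $B>1$ and $c>0$, there is $\gamma\in(1,2]$ such that RG-CRAWL has budget $B$ and hides $\gamma$ whenever $\lambda\ge c\Lambda$.*

*In both cases the total variation distance is at most $1/N$ for large $N$.*

Appendix D gives the proof. Theorems 3.2 and 4.2(a) show that **the threshold is $\Theta(\Lambda)$ for every light cost and every sufficiently large constant budget**, when $u\ge L^5$. The budget $30\gamma$ has optimal order, since the total number of listings already forces $B\ge\gamma$.

Blindness is essential to the lower bound. Suppose $\lambda\ge10L$ and $u\ge20\gamma$. A scheme that reads classes can add $\mathrm{Poi}((\gamma-s)\lambda/u)$ listings to each cell, using members of the class not yet listed there. By Chernoff bounds, with probability $1-o(1)$ every class has more than $\lambda/2$ members and no cell needs that many. Up to this failure probability, the cells are independent $\mathrm{Poi}(\gamma\lambda/u)$ for every $s$. At constant precision, blindness therefore costs a factor of order at least $\ln N$.

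The row sums also give a statement that does not involve databases.

**COROLLARY 4.2.1.** *Fix $q>0$ and $B>1$. We observe $M$ independent compound Poisson variables of intensity $s\lambda$, where $\lambda=\lambda(M)\ge1$ is known and $s\in[1,2]$ is unknown. The unknown jump law is on the positive integers and has $q$-th moment at most $B$. As $M\to\infty$, a uniformly consistent estimator of $s$ exists if and only if*

$$\lambda=o\big((\ln M)^{1+\min(q,2)}\big).$$

## 5. STEEP UTILITY COSTS

Fix a steep cost and a budget $B$. Let $\gamma_k$ be the supremum of the ratios $g$ for which there are positive integer random variables $X,Y$ with

$$\mathbb E\psi(X)\le B,\qquad \mathbb E\psi(Y)\le B,\qquad \mathbb EX^i=g\,\mathbb EY^i\quad(1\le i\le k). \tag{4}$$

This is the P-T-E system of [1] with a budget. The sequence $\gamma_k$ is nonincreasing.

**THEOREM 5.1.** *For a steep cost, $\gamma_k\to1$. Moreover, the following hold for every $h\ge2$.*

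*(a) If $\gamma>\gamma_h$ and $\lambda=o(N^{1/(h-1)})$, no blind scheme with budget $B$ hides $\gamma$.*

*(b) If $\gamma<\gamma_{h-1}$, $\lambda/N^{1/(h-1)}\to\infty$, and $u$ exceeds a suitable constant, some blind scheme with budget $B$ hides $\gamma$.*

Appendix E gives the proof. Every $\gamma>1$ falls under (a) for some $h$, so a steep cost always forces polynomially many look-alikes. For example, $O(\ln^3N)$ look-alikes suffice for $\psi(d)=\exp(d^{0.49}-1)$ with a large budget and domain. For $\psi(d)=\exp(\sqrt d-1)$, no constant budget makes $N^{o(1)}$ suffice.

## 6. RELATED WORK

**Aggregate Suppression:** The problem was introduced in [2] and later studied for search engines in [3]. Randomized generalization, the no-key setting and the use of P-T-E equations come from [1]. Counting look-alikes is the idea of $k$-anonymity [4], where it protects individuals. Moment matching also gives lower bounds for counting distinct elements [5, 6]. There the observer sees identities in a small sample, whereas our observer sees everything except identities.

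**Decompounding:** Recovering a compound Poisson law with integer jumps is studied for fixed intensity in [7, 8]. Estimating the intensity from the frequency of zeros stops working beyond intensity about $\ln M$. For growing intensity and real-valued jumps, Duval [9] proves impossibility at polynomial growth, while Duval and Kappus [10] obtain consistency in a logarithmic range. Their jump classes differ from ours. To our knowledge, the superlogarithmic range of Corollary 4.2.1 and its matching converse are both new.

**Analytic Methods:** Formula (2) is an instance of the Carleman–Goluzin–Krylov continuation formula [11]. Short-arc estimates [12] underlie the cube-root exponents in trace reconstruction [13, 14], which have the same analytic origin as our finite-variance exponent. Alternating weights on squares appear in dual polynomials for OR [15]. The sinc product in Appendix C is Ingham's device [16], and the boundary between light and steep costs is the classical boundary of quasi-analyticity.

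## 7. CONCLUSION

On uniformly random databases, blind generalization at constant precision withstands a complete crawl once tuples have order $\ln^2N$ look-alikes, given a sufficient budget and domain. It fails below that order. Formula (1) gives the corresponding threshold for every light cost, and steep costs force a power of $N$. We have not determined the leading constants or treated skewed and correlated attributes.

## APPENDIX

## A. PROOF OF LEMMA 3.1

Given the degrees, the classes are independent and uniform. The mean $\bar S=\lambda\sigma_1$ of $S_j$ is observed exactly. Additivity of cumulants shows that the $i$-th cumulant of $S_j$ is $\lambda\sigma_i(1+O(1/M))$. Since $\lambda\ge1$, its $i$-th central moment is $O(\lambda^{i/2})$ for $i\le2h$.

For $i\le h$, the statistic $\hat\mu_i=M^{-1}\sum_j(S_j-\bar S)^i$ is unbiased for that central moment. Let $S'_j$ be the row sums without tuple $t$. They are independent of the class of $t$. Adding $t$ to row $j$ changes $(S'_j-\bar S)^i$ by at most

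$$i\,d_t\,(|S'_j-\bar S|+d_t)^{i-1}.$$

Resampling the class of $t$ therefore changes $\hat\mu_i$ by a quantity of mean square $O(d_t^{2i}\lambda^{i-1}/M^2)$. The Efron–Stein inequality gives

$$\operatorname{Var}\hat\mu_i=O(N\lambda^{i-1}/M^2)=O(\lambda^i/M).$$

Thus the central moments of $S_j/\sqrt\lambda$ are bounded and are estimated with error $O(M^{-1/2})$ in probability. The same holds for its cumulants of orders $2,\dots,h$, which are fixed polynomials in these moments. Multiplying the $i$-th by $\lambda^{i/2-1}$ estimates $\sigma_i$ with error

$$O(\lambda^{i/2-1}M^{-1/2}+M^{-1})=O\big(\sqrt{\lambda^{i-1}/N}\big).\qquad∎$$

## B. PROOF OF THEOREM 3.2

**Uniform approximation.** We have $M\ge N/L^3$. For $|z|=1$,

$$\mathbb E\widehat F(z)=\prod_t(1-x_t),\qquad x_t=\frac{1-(rz)^{d_t}}M .$$

Both $1-x_t$ and $e^{-x_t}$ have modulus at most $1$, and they differ by at most $2/M^2$. Hence $|\mathbb E\widehat F-e^{-a}|\le2n/M^2$.

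Changing one tuple's class changes $\widehat F(z)$ by at most $4/M$. By McDiarmid's inequality, a deviation of $N^{-0.4}$ at a given point has probability at most $\exp(-N^{0.2-o(1)})$. Since $Sr^S\le L^2$ for all $S\ge0$, both $\widehat F(e^{i\theta})$ and its mean are $L^2$-Lipschitz in $\theta$. A union bound over $N$ equally spaced points gives, with probability $1-o(1)$,

$$\sup_{|z|=1}|\widehat F(z)-e^{-a(z)}|\le N^{-1/3}. \tag{5}$$

**The logarithm on the arc.** By (1) and monotonicity, $\min(1,d^2/L^2)\le L\psi(d)/\Lambda$ for every positive integer $d$. For $\theta\in I$, using $\alpha\ge2$,

$$1-r^d\cos d\theta\le\min\Big(1,\frac d{L^2}\Big)+\min\Big(2,\frac{\alpha^2d^2}{2L^2}\Big)\le\frac{\alpha^2L\,\psi(d)}\Lambda .$$

Consequently $\mathrm{Re}\,a(e^{i\theta})\le2\gamma\lambda\alpha^2BL/\Lambda\le L/10$. By (5), $\widehat Fe^a=1+O(N^{-7/30})$ on the arc. Both $\hat a(\theta)$ and $a(e^{i\theta})$ are continuous and real at $\theta=0$, so

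$$\sup_{\theta\in I}|\hat a(\theta)-a(e^{i\theta})|=O(N^{-7/30}).$$

**Continuation.** The Poisson kernel is $1+2\,\mathrm{Re}\,\big(z/(e^{i\phi}-z)\big)$. Hence $\ln|g|$ is the harmonic extension of

$$\frac L{10}\Big(\mathbf 1_I-\frac\alpha{\pi L}\Big).$$

So $|g|\le e^{L/10}$ throughout the disc, and $|g|=\varepsilon/4$ on the circle outside the arc. Also $g(0)=1$. The mean value property for the bounded analytic function $ag$ gives

$$\frac nM=\frac1{2\pi}\int_{-\pi}^{\pi}a(e^{i\theta})g(e^{i\theta})\,d\theta .$$

Since $|a|\le2n/M$ and $M\le2n$, comparison with (2) yields

$$|\hat n-n|\le\varepsilon n/2+O(Me^{L/10}N^{-7/30})=\big(\varepsilon/2+O(N^{-2/15})\big)n .$$

Finally, if $1+\varepsilon<\gamma(1-\varepsilon)$, then $\hat n$ distinguishes $s=1$ from $s=\gamma$ with probability $1-o(1)$. ∎

## C. PROOF OF LEMMA 4.1

### C.1 A Decaying Multiplier

Put $x_j=1+mj^2$ and $\omega_j=\ln\psi(Jx_j)$. For $j\ge1$, the sum of $d^{-3/2}$ over $Jx_j\le d<Jx_{j+1}$ is at least a constant times $j^{-2}$. Lightness therefore gives $\sum_{j\ge1}\omega_j/j^2<\infty$.

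For $k\ge1$, let $j_k$ be the least $j\ge1$ with $\omega_j\ge k$, omitting $k$ if there is none. Then

$$\sum_k\frac1{j_k}\le\sum_k\sum_{j\ge j_k}\frac1{j^2}\le\sum_{j\ge1}\frac{\omega_j}{j^2}<\infty .$$

Choose $k_0$ with $e\sum_{k\ge k_0}1/j_k\le1$. Writing $\operatorname{sinc}y=(\sin y)/y$, set

$$Q(y)=\prod_{k\ge k_0}\operatorname{sinc}(ey/j_k).$$

This function is even and entire, with $Q(0)=1$ and $|Q(y)|\le e^{|\mathrm{Im}\,y|}$. At an integer $j\ge1$, each factor with $k\le\omega_j$ has modulus at most $1/e$. Therefore

$$|Q(j)|\,\psi(Jx_j)\le e^{k_0}\qquad(j\ne0). \tag{6}$$

### C.2 The Basic Measure

Let $K=\lceil10L/J\rceil\ge4$ and $R_0=5mK^2$. Define

$$\tau_j=\frac{(-1)^jQ(j)e^{-j^2/K}}{x_j},\qquad Z=\sum_{|j|\le K}\tau_j,\qquad\beta_0=\frac1Z\sum_{|j|\le K}\tau_j(\delta_{x_j}-\delta_0).$$

We have $\tau_0=1$ and $\sum_{j\ne0}|\tau_j|\le4/m$, so $Z\ge1/2$. Thus $\beta_0$ satisfies property 1, has total absolute mass at most $4$, and has negative mass at most $8/m$ on $d\ge1$. By (6), $\sum_{d\ge1}|\beta_0(d)|\psi(Jd)$ is bounded independently of $K$.

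Suppose $f$ is analytic near the disc $|x|\le R_0$ and $\|f\|\le1$ on it. By the maximum principle, $\varphi(x)=(f(x)-f(0))/x$ has norm at most $2/R_0$ there. The residue theorem gives

$$\sum_d\beta_0(d)f(d)=\frac1{2iZ}\oint\frac{Q(y)e^{-y^2/K}}{\sin\pi y}\,\varphi(1+my^2)\,dy .$$

The contour is the boundary of the square $|\mathrm{Re}\,y|,|\mathrm{Im}\,y|\le K+\frac12$. Throughout this square, $|1+my^2|\le R_0$.

Write $y=y_1+iy_2$. On the contour, $|\sin\pi y|\ge e^{\pi|y_2|}/3$ and $y_2^2/K\le(\pi-2)|y_2|$. The fraction in the integrand therefore has modulus at most

$$3\exp(-y_1^2/K-|y_2|)\le3e^{-K}.$$

The contour has length at most $9K$, so

$$\Big\|\sum_d\beta_0(d)f(d)\Big\|\le\frac{54K}{R_0}e^{-K}\le e^{-K}. \tag{7}$$

### C.3 Convolution

Set $\beta=-(-\beta_0)^{*J}$. It has total mass $0$ and mass $-1$ at $0$, which is property 1. Applying (7) in each variable of $f(d_1+\dots+d_J)$ proves property 3, because $JK\ge10L$ and $JR_0\le R$ for large $N$.

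Since $d_1+\dots+d_J\le J\max_id_i$,

$$\sum_{d\ge1}|\beta(d)|\psi(d)\le J\,4^{J-1}\sum_{d\ge1}|\beta_0(d)|\psi(Jd),$$

which proves property 2.

For $J=1$ we have $\beta=\beta_0$, and the bound on $\beta^-$ was shown above. If also $\psi(d)=d$, use $Q(y)=\operatorname{sinc}^2(y/2)$ instead. Estimate (7) is unchanged, and the cost is at most $2\sum_jQ(j)\le2(1+4\pi^2/3)<29$. ∎

## D. PROOFS OF THEOREM 4.2 AND COROLLARY 4.2.1

Keep $m,J,\eta,\gamma$ fixed, and put

$$\theta_0=\frac LR=\frac J{600mL},\qquad\kappa=\frac{150L}{(b\theta_0)^2}.$$

We first prove the total variation bound under the conditions

$$\rho\ge0,\qquad b\theta_0\le1,\qquad\lambda\eta/\psi(b)\ge\kappa. \tag{8}$$

### D.1 Reduction to One Row

For a power series, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

A tuple of degree $d$ occupies a uniform $d$-subset of the values. Its generating function is $E_d=e_d(z_1,\dots,z_u)/\binom ud$, where $e_d$ is the elementary symmetric polynomial. Because $n$ is Poisson, the rows of the crawl are independent, each with generating function

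$$P_s=\exp\Big(\lambda\sum_{d\ge1}\nu_s(d)(E_d-1)\Big).$$

By (3) and property 1, $\partial_sP_s=\lambda P_s\sum_{d\ge0}\beta(d)E_d$. Define

$$G=\exp\Big(\frac\kappa b\sum_{d=1}^b(E_d-1)\Big),\qquad H=G\sum_{d\ge0}\beta(d)E_d .$$

By (8), $P_s$ is $G$ times a probability generating function. Hence $\|\partial_sP_s\|\le\lambda\|H\|$. Integrating over $s$ and summing over rows bounds the distance between any two crawls by $\gamma N\|H\|$.

### D.2 Separating the Total Count

The crawl reveals more than row sums, since two listings in one cell must be different tuples. The following expansion accounts for that information.

Let $p_k=u^{-1}\sum_vz_v^k$, and define polynomials $c_j$ in $p_2,p_3,\dots$ by

$$\sum_jc_jy^j=\exp\Big(\sum_{k\ge2}\frac{(-1)^{k-1}p_ky^k}{k\,u^{k-1}}\Big).$$

Then $\prod_v(1+yz_v/u)=e^{yp_1}\sum_jc_jy^j$. With $(x)_j$ the falling factorial, comparing coefficients gives

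$$E_d=w(d)\sum_{j\le d}(d)_j\,c_j\,p_1^{d-j},\qquad w(x)=\frac{u^x\,\Gamma(u+1-x)}{\Gamma(u+1)}. \tag{9}$$

From now on, treat the $p_k$ as free variables, define $E_d$ by (9), and take coefficient norms in these variables. This can only increase $\|H\|$, because each $p_k$ has norm $1$ as a polynomial in $z$.

We have $c_0=1$. Replacing every sign and every $p_k$ by $1$ in the defining series, and evaluating at $y=\sqrt u$, gives $\|c_j\|\le e\,u^{-j/2}$. Also $R=O(L^2)=o(\sqrt u)$, so Stirling's formula gives $w(x)=1+O((1+|x|)^2/u)$ for complex $|x|\le R$.

Let a subscript $\theta$ denote the substitution $p_1=e^{i\theta}$. The function

$$f_\theta(x)=w(x)\sum_{0\le j\le R}(x)_j\,c_j\,e^{i\theta(x-j)}$$

is analytic near $|x|\le R$ and equals $(E_d)_\theta$ at integers $0\le d\le R$. In this range $|(x)_j|\le(2R)^j$ and $|(d)_j|\le d^j$. Summing geometric series gives

$$\|f_\theta(x)\|=O(e^{|\theta|R}),\qquad\|f_\theta(d)-e^{i\theta d}\|=O(d/\sqrt u). \tag{10}$$

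### D.3 Bounding $H$

For $|\theta|\le\pi$,

$$\frac1b\sum_{d=1}^b(1-\cos d\theta)\ge\frac{\min(1,b^2\theta^2)}{15}.$$

If $b|\theta|\le\pi$, this follows from $1-\cos x\ge2x^2/\pi^2$. Otherwise the Dirichlet kernel formula gives $\sum_{d=1}^b\cos d\theta\le\pi/(2|\theta|)\le b/2$.

Since $\kappa b/\sqrt u=O(L^3/\sqrt u)=o(L)$, (10) now gives

$$\|G_\theta\|\le\exp\Big(-\frac\kappa{15}\min(1,b^2\theta^2)+o(L)\Big).$$

There are two cases.

- If $|\theta|\le\theta_0$, property 3 and (10) give $\|\sum_d\beta(d)f_\theta(d)\|=O(e^{-9L})$, while $\|G_\theta\|\le e^{o(L)}$.
- If $\theta_0<|\theta|\le\pi$, that sum has norm $O(1)$ by property 2 and (10), while $\|G_\theta\|\le e^{-10L+o(L)}$.

Thus $\|H_\theta\|\le e^{-8L}$ for all $\theta$. Write $H=\sum_\ell H^{(\ell)}p_1^\ell$. Fourier inversion gives $\|H^{(\ell)}\|\le e^{-8L}$ for every $\ell$.

For the tail, give $p_1$ the weight $e^{1/R}$ in the norm. By (9), every $E_d$ with $d\le R$ has weighted norm $O(1)$. Hence

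$$\sum_\ell\|H^{(\ell)}\|e^{\ell/R}\le e^{O(\kappa)}=e^{O(L^3)}.$$

Splitting at $\ell=N$, we obtain

$$\|H\|\le(N+1)e^{-8L}+e^{O(L^3)-N/R}\le N^{-6}.$$

The distance between crawls is therefore at most $1/N$.

### D.4 Choice of Parameters

The expected cost of a tuple is at most $(\gamma-1)C_\beta+\eta+1$. Lightness and monotonicity imply $\ln\psi(d)=o(\sqrt d)$. All degrees are $O(L^2)$, so each tuple costs at most $N^{o(1)}$. By Chebyshev's inequality, the average cost is within $o(1)$ of its expectation with probability $1-o(1)$.

*Part (a).* Take $J=1$, $m=\lceil16\gamma\rceil$ and $\eta=1/2$, and let $b$ attain the minimum in (1). Property 4 gives $\rho\ge0$, and clearly $b\theta_0\le1$. The last condition in (8) becomes $\lambda\ge300(600m)^2\Lambda$. The budget $B=(\gamma-1)C_\beta+2$ suffices, and is at most $30\gamma$ when $\psi(d)=d$.

*Part (b).* Take $m=8$ and $\eta=\min(1/2,(B-1)/4)$. Write $A=J/4800$, and assume $A\ge1$. Choose $b=1$ if $q\ge2$, and $b=\lfloor L/A\rfloor$ otherwise. Then $b\theta_0\le1$ for large $N$, and the last condition in (8) becomes

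$$\lambda\ge(150/\eta+o(1))\,A^{-\min(q,2)}\Lambda .$$

Fix $J$ large enough that this follows from $\lambda\ge c\Lambda$. Then fix $\gamma\in(1,2]$ with $(\gamma-1)C_\beta\le\eta$. This gives $\rho\ge1-2\eta\ge0$ and expected cost at most $1+2\eta<B$. ∎

### D.5 Proof of Corollary 4.2.1

The observations are the row sums of our model with $N=M\lambda$ and independent degrees. Put $p=1+\min(q,2)$.

If $\lambda=o((\ln M)^p)$, then $\lambda=o(\Lambda)$. By Markov's inequality, the average cost is at most $B'$ with probability at least $1-B/B'$. Theorem 3.2, whose proof does not involve $u$, applies for every fixed $B'$ and $\varepsilon$. Letting $B'\to\infty$ and $\varepsilon\to0$ sufficiently slowly makes $\hat n/N$ uniformly consistent.

Otherwise, $\ln M=O(\lambda^{1/p})$ along a subsequence. There $\ln N=\ln M+\ln\lambda=O(\lambda^{1/p})$, so $\lambda\ge c\Lambda$ for some $c>0$. The construction for Theorem 4.2(b) supplies jump laws with $q$-th moment below $B$ under which $s=1$ and $s=\gamma>1$ are asymptotically indistinguishable. ∎

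## E. PROOF OF THEOREM 5.1

### E.1 The Ratios Tend to One

We use Carleman's criterion [17]: a law on $[0,\infty)$ whose moments $\mu_i$ satisfy $\sum_i\mu_i^{-1/(2i)}=\infty$ is the only law on $[0,\infty)$ with those moments.

Every law within the budget satisfies this criterion. That is immediate if $\psi$ is infinite somewhere, since the support is then bounded. Otherwise, let $\ln x_i$ be the first point at which the right derivative of $\ln\psi(e^x)$ reaches $i$. Convexity gives, for $x\ge1$,

$$x^i\le x_i^i\,\psi(x),\qquad\ln\psi(x)\le\ln x+\sum_{i\ge1}\ln^+(x/x_i).$$

We have $\int_1^\infty\ln^+(x/x_i)\,x^{-3/2}dx=4x_i^{-1/2}$. Steepness and the second inequality therefore force $\sum_ix_i^{-1/2}=\infty$. In particular, every $x_i$ is finite. The first inequality gives $\mu_i\le Bx_i^i$, which proves the criterion.

All moments are thus uniformly bounded. By Fatou's lemma and uniform integrability, the laws within the budget form a compact set on which each moment is continuous.

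Suppose $\gamma_k\to g>1$. Compactness gives a pair satisfying (4) for every $k$. The law $g^{-1}P_X+(1-g^{-1})\delta_0$ then has the same moments as $Y$. It has an atom at $0$ and $Y$ does not, contradicting the criterion.

### E.2 Proof of Part (a)

Let $\mathcal K\subset\mathbb R^h$ be the compact set of vectors of the first $h$ moments of laws within the budget. Since $\gamma>\gamma_h$, the sets $\mathcal K$ and $\gamma\mathcal K$ are disjoint, and so lie at positive distance.

With probability $1-o(1)$, the vector $(\sigma_1,\dots,\sigma_h)$ is within $o(1)$ of $s\mathcal K$, and $\sigma_{2h}=O(1)$. Lemma 3.1 estimates this vector with error $o(1)$, which distinguishes $s=1$ from $s=\gamma$.

### E.3 Proof of Part (b)

Choose a pair satisfying (4) with $k=h-1$ and $g>\gamma$. By Carathéodory's theorem, we may take both laws finitely supported while preserving their costs and these moments. Assume $u$ is at least their largest degree. Put $p=(\gamma-1)/(g-1)<1$, and let $\nu_s$ interpolate linearly between

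$$\nu_1=pP_X+(1-p)\delta_1,\qquad\nu_\gamma=pg\,P_Y+(1-p)\delta_1 .$$

Generalize tuples as in §4.2 with this $\nu_s$. Its mass is $s$, and the expected cost per tuple is strictly below $B$. The measure $\beta=\partial_s\nu_s-\delta_0$ annihilates all polynomials of degree less than $h$.

In one row, let $W_v$ count the listings under $v$ that come from the common part $(1-p)\delta_1$. These are independent $\mathrm{Poi}(\mu)$ variables with $\mu=(1-p)\lambda/u$. Put $\xi_v=W_v/\mu-1$.

Multiplying the generating function of $W$ by $\prod_{v\in V}z_v$ multiplies its probability mass function by $\prod_{v\in V}(1+\xi_v)$. By the formula for $\partial_sP_s$ in D.1, the score of the row with respect to $s$ is therefore the conditional expectation, given the row, of

$$\lambda\sum_d\beta(d)E_d(1+\xi)=\lambda\sum_{k\ge h}\Big(\sum_d\beta(d)\binom dk\Big)E_k(\xi).$$

The right side has boundedly many nonzero terms, and

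$$\mathbb E\,E_k(\xi)^2=\mu^{-k}\Big/\binom uk\le\Big(\frac k{\mu u}\Big)^k=O(\lambda^{-k}).$$

One row thus has Fisher information $O(\lambda^{2-h})$, and the crawl has $O(N\lambda^{1-h})$. By Cauchy–Schwarz, the total variation distance between two secrets is at most the integral over $s$ of the square root of this information. It is therefore $O(\sqrt{N/\lambda^{h-1}})=o(1)$. ∎
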